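# Unequal Learning Rates Turn Representational Drift into Neuron Selection and Source Separation in a Two-Layer Linear Network

Claude

*Autonomous unpublished manuscript*

## Abstract

In a linear autoencoder with weight decay, the sampling noise of Stochastic Gradient Descent (SGD) moves the hidden representation among equally good solutions. This motion has been described as a random walk, under the assumption that all neurons learn at the same rate. We ask where the representation goes when they do not. The loss and its minima are unchanged, but the drift acquires a destination. For isotropic Gaussian stimuli in $n$ dimensions and any distinct rates, the representation moves onto the $n$ least plastic neurons and the others fall silent. For any stimulus distribution with finite moments, this is the only stable set of survivors when the weight decay and the rate differences are small. Small rate differences also determine what the survivors encode. On a white mixture of independent sources with distinct kurtoses, each survivor locks onto one source, in order of kurtosis. A linear network with a rotation-invariant squared loss thus performs independent component analysis through sampling noise alone. A frequently presented stimulus is captured by a single neuron and stops drifting, and the identity of this neuron switches at an explicit frequency. The results hold for discrete SGD over times polynomial in the inverse learning rate.

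## 1 Introduction

The neurons that respond to a stimulus change over days, even when behavior does not (Ziv et al., 2013). In the piriform cortex, this drift is slower for odors that are encountered often (Schoonover et al., 2021).

One explanation is that noisy learning explores a degenerate set of solutions (Qin et al., 2023). Pashakhanloo & Koulakov (2023) developed this idea for a linear autoencoder with an expansive hidden layer. They described the drift as a rotational diffusion, of order $\eta^3$ in the learning rate, that stays in the subspace first occupied by the representation. Pashakhanloo (2025) extended the calculation to other learning rules. Noise can also produce directed motion when solutions differ in sharpness or in the balance between layers (Li et al., 2022; Ratzon et al., 2024; Arditi et al., 2026; Pashakhanloo & Zavatone-Veth, 2026). With a common learning rate, however, SGD commutes with rotations of a linear hidden layer, so it cannot prefer one neuron to another.

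Cortical neurons may well differ in plasticity (Sweeney & Clopath, 2020). Which neurons then end up carrying the representation, and what does each encode? Here we answer this question in the model of Pashakhanloo & Koulakov, changing only the learning rates.

Two earlier works come closest. Bao et al. (2020) obtain principal axes from a linear autoencoder by changing the penalty or adding a rotation to the update. We leave the loss intact, and every minimum remains a fixed point of the mean update. Ziyin et al. (2025) allow a matrix learning rate in their entropic loss and remark that it breaks rotational invariance, but do not determine the resulting dynamics. We show in Section 5 that minimizing their loss can predict the wrong neuron.

## 2 Model and Theory

We first describe the network and its solutions (Sections 2.1 and 2.2). We then show that SGD follows a vector field on the manifold of solutions, and analyze this field (Section 2.3). Sections 3–5 apply the theory to three stimulus ensembles. All inner products and norms are Euclidean.

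### 2.1 Neural network model

A stimulus $x\in\mathbb R^n$ has representation $h=Ux\in\mathbb R^p$ and output $Wh$, where $p\ge n\ge2$. Write $V=W^T$ and $\theta=(U,V)$, so that row $i$ of $U$ and of $V$ holds the synapses of neuron $i$. A $p\times p$ matrix acts on $\theta$ by multiplying both components on the left. The sample loss is
$$l(x;\theta)=\tfrac12|x-V^TUx|^2+\tfrac\gamma2\big(\|U\|^2+\|V\|^2\big),$$
and $L=\mathbb E\,l$. Stimuli are i.i.d. with finite moments of all orders. The eigenvalues $s_j$ of $\Sigma=\mathbb E\,xx^T$ exceed $\gamma>0$.

Neuron $i$ learns at rate $\eta d_i$:
$$\theta_{t+1}=\theta_t-\eta D\,\nabla l(x_t;\theta_t),\qquad D=\operatorname{diag}(d_1,\dots,d_p),\quad 0<d_1<\dots<d_p. \tag{1}$$
The original model has $D=I$.

We call the rates *weakly heterogeneous* if $D=I+\varepsilon\Delta$ for a fixed $\Delta=\operatorname{diag}(\delta_1<\dots<\delta_p)$, and one of the following holds:

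- $\varepsilon>0$ is a sufficiently small constant, given $\Delta$, $\gamma$ and the stimuli.
- $\varepsilon\to0$ as $\eta\to0$, with $\varepsilon\ge\eta^{1-\beta}$ for some fixed $\beta>0$.

### 2.2 The manifold of solutions and its geometry

Let $A=(I-\gamma\Sigma^{-1})^{1/2}$. Expanding the square gives
$$L(\theta)-\min L=\tfrac12\|(V^TU-A^2)\Sigma^{1/2}\|^2+\tfrac\gamma2\|U-V\|^2. \tag{2}$$
This recovers the known manifold of minima (Kunin et al., 2019; Pashakhanloo & Koulakov, 2023):
$$\mathcal M=\{\tilde\theta=(X,X):\ X=QA,\ Q^TQ=I_n\}.$$
We use $Q$ as the coordinate on $\mathcal M$ and always start at $\theta_0\in\mathcal M$. A neuron is *silent* if its row of $Q$ is zero. For a set $\mathcal I$ of $n$ neurons, let $\mathcal F_{\mathcal I}\subset\mathcal M$ be the set where all other neurons are silent. Put $\mathcal F=\bigcup_{\mathcal I}\mathcal F_{\mathcal I}$ and $[n]=\{1,\dots,n\}$.

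By (2), the Hessian on $\mathcal M$ is
$$H(Y_1,Y_2)=\big(XG\Sigma+\gamma(Y_1-Y_2),\ X\Sigma G^T-\gamma(Y_1-Y_2)\big),\qquad G=X^TY_1+Y_2^TX. \tag{3}$$
Its kernel is the tangent space, which consists of the vectors $E\tilde\theta$ with $E$ skew-symmetric. The negative sample gradient on $\mathcal M$ is
$$\zeta=(X\xi,\ X\xi^T),\qquad \xi=\gamma(\Sigma^{-1}xx^T-I).$$
It has mean zero and is orthogonal to the tangent space. We write $\mathcal C$ for its covariance.

### 2.3 Learning dynamics near the manifold

#### 2.3.1 Fluctuation

The noise $D\zeta$ lies in $\mathcal N=\operatorname{range}(DH)$. This space is complementary to the tangent space, and $DH$ has positive eigenvalues on it. Every point near $\mathcal M$ is uniquely $\theta=\tilde\theta+\rho$, with $\tilde\theta\in\mathcal M$ and small $\rho\in\mathcal N$. To leading order, the linearized fluctuation has covariance $\eta P$, where
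$$P=\int_0^\infty e^{-uDH}D\mathcal CD\,e^{-uHD}\,du,\qquad DHP+PHD=D\mathcal CD. \tag{4}$$

#### 2.3.2 Tangential velocity

**Theorem 2.1** (Drift velocity). *There is a unique tangent vector field $v_D$ on $\mathcal M$, smooth in $\tilde\theta$ and $D$, such that*
$$\langle E\tilde\theta,\,D^{-1}v_D\rangle=\operatorname{tr}(HEP)\quad\text{for all skew-symmetric }E. \tag{5}$$
*Fix $\beta,N>0$ and let $D$ range over a compact set of positive diagonal matrices. For small $\eta$, with probability at least $1-\eta^N$, all $s\le t\le\eta^{-N}$ satisfy $|\rho_t|\le\eta^{1/2-\beta}$ and*
$$\Big|\tilde\theta_t-\tilde\theta_s-\eta^2\sum_{k=s}^{t-1}v_D(\tilde\theta_k)\Big|\le\eta^{-\beta}\Big(\eta+\sqrt{\eta^3(t-s)}+\eta^3(t-s)\Big). \tag{6}$$

The field $v_D$ is the limiting drift of Katzenberger (1991) and Li et al. (2022), taken in the metric $D^{-1}$ and rewritten using the symmetry. Their limit theorem covers $O(\eta^{-2})$ steps. We need longer times, and prove (6) in Appendix A.

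For fixed $D$, set $\varepsilon=1$ in the following definition. We say that SGD **settles on** $\mathcal K\subset\mathcal M$ if, for almost every $\theta_0$, some connected component $\mathcal K_0$ of $\mathcal K$ has this property: for every $r>0$ there is a $T$ such that, for every $N$ and all small $\eta$,
$$\Pr\Big[\operatorname{dist}(\theta_t,\mathcal K_0)<r\ \text{ whenever }\ \frac{T}{\varepsilon\eta^2}\le t\le\eta^{-N}\Big]\ge1-\eta^N .$$
If $\mathcal K$ is finite, the representation therefore stays put far beyond the $\eta^{-3}$ time scale of the diffusion.

**Corollary 2.2** (Settling). *Suppose $v_D/\varepsilon$ converges uniformly to a smooth field as $\eta\to0$. Suppose $\mathcal K$ is compact and has finitely many components, each asymptotically stable for this field, and that almost every orbit converges to $\mathcal K$. Then SGD settles on $\mathcal K$.*

From now on we write $v_D$ in the coordinate $Q$. Equation (5) gives two symmetries:

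- **(S1)** $v_D(SQ)=Sv_D(Q)$ if $S$ is orthogonal and commutes with $D$. Taking sign matrices shows that silent neurons stay silent.
- **(S2)** $v_D(QO)=v_D(Q)O$ if $O$ is orthogonal and preserves the second and fourth moments of $x$.

For white stimuli the field has a closed form (Appendix B.1).

**Proposition 2.3** (White stimuli). *Let $\Sigma=I$. In an orthonormal eigenbasis of $B=Q^TDQ$, with eigenvalues $b_j$, define*
$$J_{jk}=\sum_l\frac{b_k+b_l}{b_j+b_k+2b_l}\,\mathbb E[\xi_{jl}\xi_{lk}].$$
*Then*
$$v_D=DQ\Lambda-D^2QJ, \tag{7}$$
*where $\Lambda$ is the unique symmetric matrix that makes $Q^Tv_D$ skew-symmetric.*

#### 2.3.3 Drift as a competition between neurons

For general stimuli we expand in $\varepsilon$. Put
$$\Pi^\perp=I-QQ^T,\qquad R=\Pi^\perp\Delta Q,\qquad \bar\Delta=Q^T\Delta Q.$$
Call the stimuli *sign-symmetric* if flipping the sign of any coordinate preserves their second and fourth moments.

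**Proposition 2.4** (Small rate differences). *There are constant matrices $\Omega=-\Omega^T$ and $\Gamma$ such that*
$$v_{I+\varepsilon\Delta}=Q\Omega+\varepsilon w+O(\varepsilon^2),\qquad \Pi^\perp w=R(\Omega-\Gamma).$$
*For small $\gamma$, $\Gamma+\Gamma^T$ is positive definite. For sign-symmetric stimuli, $\Omega=0$, $\Gamma=\operatorname{diag}(\Gamma_j)$ and*
$$w=-R\Gamma+Q(M\circ\bar\Delta), \tag{8}$$
*where $\circ$ is the entrywise product and $M$ is a constant skew-symmetric matrix. Moreover,*
$$\lim_{\gamma\to0}\frac{8M_{jk}}{\gamma^2}=\frac{\mathsf r_j-\mathsf r_k}{2}+\frac{s_j\mathsf c_j-s_k\mathsf c_k}{s_j+s_k},\qquad \mathsf r_j=\frac{\mathbb E[x_j^2|x|^2]}{s_j^2},\quad \mathsf c_j=\mathbb E\big[x_j^2|\Sigma^{-1}x|^2\big]. \tag{9}$$

The proof is in Appendix B.2. The term in $\Gamma$ moves the representation out of its current subspace and decides which neurons survive. The term in $M$ rotates it within that subspace and decides what they encode.

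**Theorem 2.5** (Exclusion). *Take any stimulus distribution. Let $\gamma$ be sufficiently small, and then let $\varepsilon>0$ be a sufficiently small constant.*

*(a) Every orbit of $v_D$ converges to one of the sets $\mathcal F_{\mathcal I}$. The set $\mathcal F_{[n]}$ is asymptotically stable and all the others are unstable.*

*(b) There is a constant $C$ such that, for every $N$, all small $\eta$ and every $\theta_0\in\mathcal M$, with probability at least $1-\eta^N$,*
$$\frac1t\sum_{k<t}\operatorname{dist}(\theta_k,\mathcal F)^2\le C\Big(\frac1{\eta^2t}+\eta^{1/3}\Big)\qquad\text{for all }1\le t\le\eta^{-N}.$$

**Theorem 2.6** (Sorting). *Let the stimuli be sign-symmetric, with all $\Gamma_j>0$ and with $M_{jk}>0$ for all $j<k$. With weakly heterogeneous rates, SGD settles on*
$$\Big\{Q=\begin{pmatrix}S\\0\end{pmatrix}:\ S=\operatorname{diag}(\pm1,\dots,\pm1)\Big\}.$$
*Suppose the moments are also invariant under all orthogonal maps of one block of consecutive coordinates. Then $M_{jk}>0$ is required only for pairs not contained in that block, and $S$ is an arbitrary orthogonal matrix on the block.*

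Both theorems are proved in Appendix C. The Lyapunov function for Theorem 2.6 is that of Brockett's (1991) sorting flow.

**Remark 2.7** (Why slow neurons win). In the scalar case $n=1$, each step multiplies the weights of neuron $i$ by $1+\eta d_i\nu_t$, with an error signal $\nu_t$ shared by all neurons. The quantity $d^{-1}\log(1+\eta d\nu)$ decreases with $d$. A more plastic neuron thus loses more to fluctuations, as a population does in a variable environment (Lewontin & Cohen, 1969). For $n\ge2$ the factors are noncommuting matrices, and they also rotate the representation.

## 3 Drift Under Gaussian Stimuli

For isotropic stimuli, no smallness assumption is needed on the weight decay or on the rate differences.

**Theorem 3.1** (Migration). *Let $x$ be standard Gaussian. For every $\gamma\in(0,1)$ and all fixed $d_1<\dots<d_p$, SGD settles on $\mathcal F_{[n]}$.*

*Proof.* In any orthonormal basis, $\mathbb E[\xi_{jl}\xi_{lk}]=0$ for $j\ne k$. Hence $J=\frac12\mathbb E\xi^2=\mu I$ with $\mu=\gamma^2(n+1)/2$. By (7), $\mu DQ=Q\Lambda-D^{-1}\dot Q$. Since $Q\Lambda$ is orthogonal to $\dot Q$,
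$$\frac d{dt}\operatorname{tr}(Q^TDQ)=-\frac2\mu\,\|D^{-1/2}\dot Q\|^2 .$$
This vanishes exactly when the columns of $Q$ span a $D$-invariant subspace, that is, on $\mathcal F$.

By (S2), the flow descends to the Grassmannian of column spaces, where each $\mathcal F_{\mathcal I}$ is a point. On $\mathcal F_{\mathcal I}$ we have $\Lambda=\mu B$. Linearizing the silent rows gives the eigenvalues
$$\mu\,d_i(d_j-d_i),\qquad i\notin\mathcal I,\ j\in\mathcal I. \tag{10}$$
They are nonzero, and are all negative only for $\mathcal I=[n]$. Every orbit converges to an equilibrium, and the stable manifolds of the equilibria with $\mathcal I\ne[n]$ have measure zero. Corollary 2.2 completes the proof. ∎

For scale, take the values $n=10$, $\gamma=0.04$, $\eta=0.005$ used by Pashakhanloo & Koulakov. Their diffusion coefficient is about $2.3\times10^{-12}$ per step. For rates near one, (10) gives about $2.2\times10^{-7}\,|d_i-d_j|$ per step. The two are comparable when learning rates differ by one part in $10^5$.

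**Corollary 3.2** (Principal components). *Let $x$ be a centered Gaussian with distinct variances $s_j$. Define*
$$g(s,s')=2ss'\operatorname{tr}\Sigma^{-1}+\frac{4ss'}{s+s'}-\operatorname{tr}\Sigma,$$
*and assume $g(s_j,s_k)\neq0$ for $j\ne k$. For small $\gamma$ and weakly heterogeneous rates, SGD settles on a finite set on which neurons $1,\dots,n$ each encode one principal component.*

*Proof.* Here $\mathsf r_j=2+\operatorname{tr}\Sigma/s_j$ and $\mathsf c_j=2+s_j\operatorname{tr}\Sigma^{-1}$. The limit (9) therefore equals $(s_j-s_k)\,g(s_j,s_k)/(2s_js_k)$.

The function $g$ increases in both arguments, so $s_j>s_k>s_l$ implies $g(s_j,s_k)>g(s_j,s_l)>g(s_k,s_l)$. A 3-cycle of the relation $M_{jk}>0$ would need the outer two values to share a sign opposite to the middle one. This is impossible, so the relation is a total order. Number the axes in that order and apply Theorem 2.6. ∎

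## 4 Drift Under Mixed Sources

Now let $x=\sum_jy_ja_j$, where the $a_j$ are unknown orthonormal vectors. The sources $y_j$ are independent, with mean zero, variance one and excess kurtosis $\kappa_j=\mathbb Ey_j^4-3$. The expected loss is exactly that of isotropic Gaussian stimuli, so it contains no information about the $a_j$.

**Theorem 4.1** (Source separation). *Let $\kappa_1>\dots>\kappa_n$ and $\gamma\in(0,1)$. With weakly heterogeneous rates, SGD settles on the finite set where*
$$h_j=\pm\sqrt{1-\gamma}\;y_j\quad(j\le n),\qquad h_i=0\quad(i>n). \tag{11}$$

The source of largest kurtosis goes to the least plastic neuron. In effect, the drift diagonalizes $\mathbb E[|x|^2xx^T]$, the matrix used in Cardoso's (1989) fourth-order method of source separation. This matrix enters only through the covariance of the gradient noise.

The local picture extends to large rate differences.

**Proposition 4.2** (Arbitrary rates). *Fix any $d_1<\dots<d_p$.*

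*(a) For any stimuli with $\Sigma=I$, every equilibrium of $v_D$ lies in $\mathcal F$. It is linearly unstable unless it lies in $\mathcal F_{[n]}$.*

*(b) For independent sources with any kurtoses, the states (11) are equilibria. The eigenvalues of the linearization are*
$$-\tfrac{\gamma^2}{2}\,d_i(d_i-d_j)(n+1+\kappa_j),\qquad j\le n<i, \tag{12}$$
$$-\gamma^2\,\frac{d_jd_k(d_k-d_j)}{d_j+d_k}\Big[\frac{d_j\kappa_j}{3d_j+d_k}-\frac{d_k\kappa_k}{d_j+3d_k}\Big],\qquad j<k\le n. \tag{13}$$

The proofs are in Appendix D. Since $\kappa_j\ge-2$, the values (12) are negative. In (13), the weight of $\kappa_j$ is below $1/4$ and that of $\kappa_k$ is above $1/4$. Hence, if $0>\kappa_1\ge\dots\ge\kappa_n$, separation is stable for all distinct rates. This includes identically distributed sources of negative excess kurtosis, which Cardoso's matrix cannot distinguish.

## 5 Drift Under a Frequent Stimulus

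In the second ensemble of Pashakhanloo & Koulakov, $x$ equals a fixed unit vector $a$ with probability $\alpha\in(0,1)$ and is standard Gaussian otherwise. They found that the representation of $a$ diffuses more slowly than the background. With unequal rates it comes to rest. Define
$$\alpha_*=1-\frac{\sqrt{8n^2+41}-2n-5}{2(n-1)} .$$

**Theorem 5.1** (Capture). *Let $\alpha\ne\alpha_*$, let $\gamma$ be sufficiently small, and let the rates be weakly heterogeneous. SGD settles on the subset of $\mathcal F_{[n]}$ where $Ua=\pm\sqrt{1-\gamma}\,e_i$. Here $i=n$ if $\alpha<\alpha_*$, and $i=1$ if $\alpha>\alpha_*$.*

*Proof.* Take $a$ as one coordinate axis, let $b$ be any other, and put $s=1-\alpha$. Then $s_a=1$, $s_b=s$, and
$$\mathsf r_a=1+(n+1)s,\quad \mathsf r_b=\frac{n+2}{s},\quad \mathsf c_a=1+2s+\frac{n-1}{s},\quad \mathsf c_b=s+\frac{n+1}{s}.$$
Substitution in (9) gives
$$\lim_{\gamma\to0}\frac{8M_{ab}}{\gamma^2}=\frac{\alpha}{2s(1+s)}\big[n-4-(2n+5)s-(n-1)s^2\big].$$
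The bracket has the sign of $\alpha-\alpha_*$. Apply Theorem 2.6 with the background as the block, placing $a$ first if $\alpha>\alpha_*$ and last otherwise. ∎

A moderately frequent stimulus is thus captured by the most plastic survivor, and a dominant one by the least plastic. The switch occurs only for $n\ge5$. It lies at $\alpha_*=7/9$ for $n=10$ and tends to $2-\sqrt2$ as $n\to\infty$.

The first-order entropic loss of Ziyin et al. (2025) misses this switch. On $\mathcal M$, to leading order in $\gamma$, its entropic term is
$$\tfrac\eta4\,\mathbb E|D^{1/2}\nabla l|^2\approx\tfrac{\eta\gamma^2}{4}\sum_j(Q^TDQ)_{jj}\,(\mathsf r_j+\mathsf c_j-2).$$
Its minimizers give slower neurons to axes with larger $\mathsf r_j+\mathsf c_j$, which agrees with Theorems 3.1 and 4.1. Here, however,
$$\mathsf r_a+\mathsf c_a-\mathsf r_b-\mathsf c_b=2+(n+2)s-(n+4)/s<0,$$
so it would assign $a$ to neuron $n$ at every frequency.

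## 6 Discussion

The random-walk picture of drift in this model depends on the learning rates being almost exactly equal. Relative differences as small as $\eta^{1-\beta}$ suffice to silence the surplus neurons and to fix the tuning of the rest. The same noise that erases neuronal identity at equal rates then assigns it, using fourth-order statistics that the expected loss does not contain.

The model predicts a net transfer of activity from more plastic to less plastic neurons at constant performance. It also suggests that a circuit which keeps drifting under this kind of learning needs a further ingredient, such as synaptic noise or learning rates that change over time.

The results have the following limits.

- The factor $d_i$ multiplies the whole gradient, including weight decay. Otherwise the fixed points themselves would change.
- Apart from Theorem 3.1, global convergence requires small rate differences. For non-white stimuli it also requires small $\gamma$.
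- For general stimuli we prove that $\mathcal F_{[n]}$ is the only stable set of survivors, but not that it attracts almost every start.
- We do not treat $\varepsilon\lesssim\eta$, where directed motion and diffusion should compete.
- All results are asymptotic in $\eta$ at fixed dimensions, and we report no simulations.

# Appendix

## A Derivation of the Drift Velocity (Proofs of Theorem 2.1 and Corollary 2.2)

Write $F=-D\nabla l$ and $\ell=L-\min L$. Constants $c,C>0$ are uniform in $D$ and may depend on the moment order $q$.

### A.1 Confinement near the manifold

The polynomial $\ell$ is coercive, vanishes exactly on $\mathcal M$, and has positive Hessian in the normal directions. For small $\ell_0$, the decomposition $\theta=\tilde\theta+\rho$ is therefore smooth near the closure of $\mathcal U=\{\ell<\ell_0\}$. On $\mathcal U$,
$$\ell\asymp|\nabla L|^2\asymp|\rho|^2,\qquad |F|\le C(1+|x|^2).$$

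For an integer $q\ge1$, the Hessian of $\ell^q$ at distance $u$ from $\mathcal M$ is bounded by $Cu^{2q-2}(1+u)^{2q}$. For $\theta\in\mathcal U$, Taylor's formula and Young's inequality give
$$\mathbb E\,\ell(\theta+\eta F)^q\le(1-2c\eta)\ell^q+C(\eta^2\ell^{q-1}+\eta^{2q})\le(1-c\eta)\ell^q+C\eta^{q+1}.$$
Let $\tau$ be the first time that $\theta_t\notin\mathcal U$. Iterating from $\ell(\theta_0)=0$ and using Markov's inequality,
$$\mathbb E\big[\ell(\theta_t)^q\,1_{t\le\tau}\big]\le C\eta^q,\qquad \Pr[\tau=t]\le C\eta^q. \tag{14}$$

### A.2 A corrected projection

We use perturbed test functions (Kushner, 1984). Let $\mathcal L$ be differentiation along the mean field $-D\nabla L$. Along this field,
$$\dot{\tilde\theta}=O(|\rho|^2),\qquad \dot\rho=-DH\rho+O(|\rho|^2).$$
Let $\psi$ be smooth and $O(|\rho|^k)$ with $k\ge1$, and let $\psi_k$ be its Taylor term of degree $k$ in $\rho$. The function
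$$\chi(\tilde\theta,\rho)=\int_0^\infty\psi_k(\tilde\theta,e^{-uDH}\rho)\,du$$
is smooth and $O(|\rho|^k)$. It satisfies $\psi+\mathcal L\chi=O(|\rho|^{k+1})$.

Apply this construction twice, starting from $\psi=\mathcal L\tilde\theta$. This gives a smooth vector-valued function $\Phi$ with
$$\Phi=\tilde\theta+O(|\rho|^2),\qquad \mathcal L\Phi=O(|\rho|^4). \tag{15}$$
On $\mathcal M$, the derivative $\partial\Phi$ is the projection $\Pi_T$ onto the tangent space along $\mathcal N$. In particular, $\partial\Phi\,F=0$ there. Define $v_D=\frac12\mathbb E\,\partial^2\Phi[F,F]$ on $\mathcal M$. One more application of the construction gives $\chi=O(|\rho|)$ with
$$\tfrac12\mathbb E\,\partial^2\Phi[F,F]+\mathcal L\chi=v_D(\tilde\theta)+O(|\rho|^2). \tag{16}$$

### A.3 Identification of the velocity

The quadratic term of $\mathcal L\Phi$ vanishes. For $\rho\in\mathcal N$ this means
$$\partial^2\Phi[\rho,DH\rho]=-\tfrac12\Pi_TD\,\nabla^3L[\rho,\rho].$$
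Average over $\rho$ with covariance $P$ and use (4). The result is $v_D=-\frac12\Pi_TD\,\nabla^3L[P]$, which is tangent.

Rotational invariance gives $\langle E\theta,\nabla L(\theta)\rangle=0$. The quadratic term of this identity at $\tilde\theta$ reads
$$\tfrac12\langle E\tilde\theta,\nabla^3L[\rho,\rho]\rangle+\langle E\rho,H\rho\rangle=0.$$
The projection $\Pi_T$ is orthogonal for the metric $D^{-1}$. Hence
$$\langle E\tilde\theta,D^{-1}v_D\rangle=-\tfrac12\langle E\tilde\theta,\nabla^3L[P]\rangle=\operatorname{tr}(HEP).$$
This is (5). It determines $v_D$ because the vectors $E\tilde\theta$ span the tangent space.

### A.4 The error bound

Extend $\Phi$ and $\chi$ smoothly with compact support, and put $\Psi=\Phi+\eta\chi$. Consider the increment of $\Psi$ in one step from $\theta\in\mathcal U$. By (15), (16) and Taylor's formula, its conditional mean is
$$\eta^2v_D(\tilde\theta)+O\big(\eta|\rho|^4+\eta^2|\rho|^2+\eta^3\big).$$
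Since $\partial\Phi\,F=0$ on $\mathcal M$, its size is at most $C(\eta|\rho|+\eta^2)(1+|x|^4)$.

By (14), before time $\tau$ the following hold in every $L^q$:

- the error in the conditional mean is $O(\eta^3)$;
- the centered increment is $O(\eta^{3/2})$;
- $\Psi-\tilde\theta$ is $O(\eta)$.

For martingale differences $Z_k$ and $q\ge2$, Burkholder's inequality gives $\|\sum Z_k\|_q^2\le C\sum\|Z_k\|_q^2$. The left side of (6), restricted to $\{t<\tau\}$, therefore has $L^q$ norm at most
$$C\big(\eta+\sqrt{\eta^3(t-s)}+\eta^3(t-s)\big).$$
Apply Markov's inequality with large $q$ and take a union bound over $s\le t\le\eta^{-N}$. In the same way, (14) bounds $|\rho_t|$ and excludes $\tau\le\eta^{-N}$. ∎

### A.5 Settling

Let the limiting orbit of $\theta_0$ converge to the component $\mathcal K_0$, and fix $r$. Choose $r'>0$ so that the closed $r'$-neighborhood $\mathcal B$ of $\mathcal K_0$ lies in its basin, and orbits from $\mathcal B$ stay within $r/2$ of $\mathcal K_0$. By compactness there is a $T$ such that all orbits from $\mathcal B\cup\{\theta_0\}$ are within $r'/2$ of $\mathcal K_0$ from time $T$ onward.

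Divide time into blocks of $\lceil T/(\varepsilon\eta^2)\rceil$ steps. Since $\varepsilon\ge\eta^{1-\beta}$, we have $\eta^3(t-s)=O(\eta^\beta)$ within a block. Apply Theorem 2.1 with $\beta/4$. On each block, $\tilde\theta_t$ then follows an Euler scheme for the limiting field, with step $\varepsilon\eta^2$ and cumulative error $o(1)$, uniformly over blocks.

By Gronwall's inequality, $\tilde\theta_t$ stays within $o(1)$ of the orbit through the start of its block. By induction every block ends in $\mathcal B$, and $\theta_t$ stays within $r$ of $\mathcal K_0$ after the first block. ∎

## B Calculation of the Velocity (Proofs of Propositions 2.3 and 2.4)

### B.1 White stimuli

Here $X=\sqrt{1-\gamma}\,Q$ and $\xi$ is symmetric. For symmetric $\sigma$, (3) gives
$$H(DX\sigma,DX\sigma)=(1-\gamma)\big(X(B\sigma+\sigma B),\,X(B\sigma+\sigma B)\big).$$
Put $\sigma_u=e^{-uB}\xi e^{-uB}$. Both components of $e^{-uDH}D\zeta$ then equal $DX\sigma_{(1-\gamma)u}$. Integrating entrywise in an eigenbasis of $B$ shows that
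$$J=\int_0^\infty\mathbb E\big[\sigma_u(B\sigma_u+\sigma_uB)\big]\,du.$$
Consequently $\operatorname{tr}(HEP)=2\langle EDXJ,X\rangle=-2\langle EX,DXJ\rangle$.

By (5), $D^{-1}v_D+DQJ$ is orthogonal to every $EQ$, so it equals $Q\Lambda$ with $\Lambda$ symmetric. Tangency prescribes $B\Lambda+\Lambda B$, which determines $\Lambda$. ∎

### B.2 Small rate differences

**Expansion.** For $D=I$, (S1) applies to every orthogonal $S$. The choice $S=2QQ^T-I$ gives $\Pi^\perp v_I=0$. Since the orthogonal group acts transitively on $\mathcal M$, it follows that $v_I=Q\Omega$ with $\Omega$ constant.

Write $P=P_0+\varepsilon P_1+O(\varepsilon^2)$. The first-order terms of (4) and (5) are
$$HP_1+P_1H=HP_0\Delta+\Delta P_0H,\qquad 2\langle EQA,\,(w-\Delta Q\Omega)A\rangle=\operatorname{tr}(HEP_1). \tag{17}$$

Call a pair $(Y_1,Y_2)$ *inside* if its columns lie in the column space of $Q$, and *outside* if they are orthogonal to it. By (3), $H$ preserves both subspaces. It also preserves the inside subspace $\mathcal S=\{(XZ,XZ^T)\}$, which contains $\zeta$. On $\mathcal S$ it acts by
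$$Z\mapsto2Z\Sigma-\gamma\Sigma^{-1}Z\Sigma-\gamma Z^T.$$
Choose an orthonormal eigenbasis $n_l$ of $H$ adapted to these subspaces, with eigenvalues $\lambda_l$. Let $k,k'$ range over the modes in $\mathcal S$. The only nonzero entries of $P_0$ are $\mathcal C_{kk'}/(\lambda_k+\lambda_{k'})$.

Now $\operatorname{tr}(HEP_1)=\frac12\operatorname{tr}((HE-EH)P_1)$. Solving the first equation of (17) entrywise gives
$$\operatorname{tr}(HEP_1)=-\sum_{k,k',l}\frac{\lambda_k\,\mathcal C_{kk'}}{\lambda_k+\lambda_{k'}}\cdot\frac{\lambda_k-\lambda_l}{\lambda_k+\lambda_l}\,\langle En_k,n_l\rangle\langle\Delta n_{k'},n_l\rangle. \tag{18}$$

**Form of $w$.** The terms with $l$ inside give a fixed bilinear form in $\bar E=Q^TEQ$ and $\bar\Delta$. On outside pairs, $H$ acts as $(Y_1,Y_2)\mapsto\gamma(Y_1-Y_2,Y_2-Y_1)$. The terms with $l$ outside therefore sum to $-2\langle\Pi^\perp EQA,R\Gamma A\rangle$ for a fixed matrix $\Gamma$. Taking $\bar E=0$ in (17) gives $\Pi^\perp w=R(\Omega-\Gamma)$.

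For sign-symmetric stimuli, $\Omega$ and $\Gamma$ commute with all sign matrices. Thus $\Omega=0$ and $\Gamma$ is diagonal. The linear map $\bar\Delta\mapsto Q^Tw$ commutes with conjugation by sign matrices, so it acts separately on each pair of indices. This proves (8).

**The limit $\gamma\to0$.** Take $\Sigma$ diagonal and put $\hat\xi=\xi/\gamma$. At $\gamma=0$, the modes in $\mathcal S$ are indexed by $k=(i,j)$:
$$n_k=2^{-1/2}(Qe_k,Qe_k^T),\qquad\lambda_k=2s_j,$$
where $e_k$ is a matrix unit. All other eigenvalues vanish.

We may pass to this limit in (18), after dividing by $\gamma^2$. Indeed, the denominators stay bounded below, eigenbases converge along subsequences, and the sum does not depend on the choice of eigenbasis. For $k'=(i',j')$ set
$$\omega_{kk'}=\frac{s_j}{s_j+s_{j'}}\,\mathbb E[\hat\xi_k\hat\xi_{k'}],\qquad \Gamma^0=\tfrac12\sum_{k,k'}\omega_{kk'}\big(e_{k'}e_k^T+e_{k'}^Te_k\big).$$
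Writing $\frac{\lambda_k-\lambda_l}{\lambda_k+\lambda_l}=1-\frac{2\lambda_l}{\lambda_k+\lambda_l}$, we obtain
$$\frac{\operatorname{tr}(HEP_1)}{2\gamma^2}\to-\langle EQ,\Delta Q\Gamma^0\rangle+\frac14\sum_{k,k',l}\omega_{kk'}\frac{2\lambda_l}{\lambda_k+\lambda_l}(\bar Ee_k-e_k\bar E)_l\,(\bar\Delta e_{k'}+e_{k'}\bar\Delta)_l, \tag{19}$$
where $l$ now ranges over matrix entries. Hence $\Gamma/\gamma^2\to\Gamma^0$, and
$$\Gamma^0+\Gamma^{0T}=\tfrac12\mathbb E\big[\hat\xi\hat\xi^T+\hat\xi^T\hat\xi\big].$$
This matrix is positive definite. Otherwise $\hat\xi z=0$ almost surely for some $z\ne0$, so that $x(x^Tz)=\Sigma z$. All stimuli would then lie on one line, contradicting $\Sigma\succ0$ and $n\ge2$.

**The coefficients $M_{jk}$.** For sign-symmetric stimuli,
$$\sum_j\mathbb E\hat\xi_{ij}^2=\mathsf r_i-1,\qquad \sum_i\mathbb E\hat\xi_{ij}^2=\mathsf c_j-1,\qquad \mathbb E[\hat\xi_{12}\hat\xi_{21}]-\mathbb E[\hat\xi_{11}\hat\xi_{22}]=1.$$
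In particular, $\Gamma^0_{jj}=(\mathsf r_j+\mathsf c_j-2)/4$.

Evaluate the inside part of (19) at $\bar E=e_{12}-e_{21}$ and $\bar\Delta=e_{12}+e_{21}$. By (17) and (8), it equals $\lim2M_{12}/\gamma^2$. Its first term is $(\mathsf r_1-\mathsf r_2+\mathsf c_1-\mathsf c_2)/4$. The sum splits into four products, listed below without the factor $1/4$. A star on an index exchanges $1$ and $2$, and restricts that index to these values.

| Product | $k'$ | $l$ | Contribution |
|---|---|---|---|
| $(\bar Ee_k)_l(\bar\Delta e_{k'})_l$ | $(i,j)$ | $(i^*,j)$ | $(\mathsf r_2-\mathsf r_1)/2$ |
| $(\bar Ee_k)_l(e_{k'}\bar\Delta)_l$ | $(i^*,j^*)$ | $(i^*,j)$ | $(s_1-s_2)/(s_1+s_2)$ |
| $-(e_k\bar E)_l(\bar\Delta e_{k'})_l$ | $(i^*,j^*)$ | $(i,j^*)$ | $0$, by exchanging $k$ and $k'$ |
| $-(e_k\bar E)_l(e_{k'}\bar\Delta)_l$ | $(i,j)$ | $(i,j^*)$ | $[s_1(\mathsf c_2-1)-s_2(\mathsf c_1-1)]/(s_1+s_2)$ |

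Adding the terms gives (9) for the pair $(1,2)$, and relabeling gives it for every pair. ∎

## C Convergence of the Flow (Proofs of Theorems 2.5 and 2.6)

### C.1 Exclusion

We have
$$\|R\|^2=\tfrac12\sum_{i,i'}(\delta_i-\delta_{i'})^2(QQ^T)_{ii'}^2 .$$
Thus $R$ vanishes exactly on $\mathcal F$. Near $\mathcal F_{\mathcal I}$, the off-diagonal block of $QQ^T$ has norm comparable to that of the rows of $Q$ outside $\mathcal I$. By compactness, $\|R\|\asymp\operatorname{dist}(Q,\mathcal F)$.

By (S1), $\Pi^\perp v_D$ vanishes on $\mathcal F$ for every $\varepsilon$. Smoothness and Proposition 2.4 then give
$$\Pi^\perp v_D=\varepsilon R(\Omega-\Gamma)+O(\varepsilon^2\|R\|).$$
Let $f=\operatorname{tr}\bar\Delta$. Both $Q^Tv_D$ and $\Omega$ are skew-symmetric, so for small $\varepsilon$,
$$\dot f=2\langle R,\Pi^\perp v_D\rangle=-2\varepsilon\langle R,R\Gamma\rangle+O(\varepsilon^2\|R\|^2)\le-c\,\varepsilon\operatorname{dist}(Q,\mathcal F)^2. \tag{20}$$

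The limit set of any orbit is therefore a connected subset of $\mathcal F$, and lies in a single $\mathcal F_{\mathcal I}$. The minimum of $f$ is attained exactly on $\mathcal F_{[n]}$, so this set is asymptotically stable. Any other $\mathcal F_{\mathcal I}$ has arbitrarily close points with smaller $f$, obtained by rotating an active neuron toward a slower silent one. Their orbits converge to a different set. This proves (a).

For (b), use blocks of $\lceil\eta^{-2}\rceil$ steps. Theorem 2.1 with $\beta=1/6$ and Gronwall's inequality show that $\theta_k$ stays within $C\eta^{1/3}$ of an orbit on each block. By (20),
$$c\,\eta^2\sum_{\text{block}}\operatorname{dist}(\theta_k,\mathcal F)^2\le f(\text{start})-f(\text{end})+C\eta^{1/3}.$$
Sum over blocks. The function $f$ is bounded, and a final incomplete block contributes at most a constant. ∎

### C.2 Sorting

Choose weights $\nu_1\ge\dots\ge\nu_n>0$ with equality exactly within the block, if there is one. Let $f=\sum_j\nu_j\bar\Delta_{jj}$, and write $R_j$ for the columns of $R$. Along the field (8),
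$$\dot f=-2\sum_j\nu_j\Gamma_j|R_j|^2-2\sum_{j<k}(\nu_j-\nu_k)M_{jk}\bar\Delta_{jk}^2. \tag{21}$$

By (S2), we may pass to the quotient of $\mathcal M$ by the orthogonal group of the block. There (21) vanishes only on a finite set $\mathcal Z$. Its points are represented by frames whose $j$th column is $\pm e_{\iota(j)}$, for an injective map $\iota$. Near such a frame $Q_*$, use as coordinates the entries $Q_{ij}$ of the silent rows and the rotation angles $\phi_{jk}$ in $Q_*(I+\phi)$ for which $\nu_j>\nu_k$. To first order,
$$R_{ij}=(\delta_i-\delta_{\iota(j)})Q_{ij},\qquad \bar\Delta_{jk}=(\delta_{\iota(j)}-\delta_{\iota(k)})\phi_{jk}.$$
Thus $\dot f\le-c\operatorname{dist}(\cdot,\mathcal Z)^2$. The linearization of $w$ is diagonal, with eigenvalues
$$-\Gamma_j(\delta_i-\delta_{\iota(j)}),\qquad M_{jk}(\delta_{\iota(j)}-\delta_{\iota(k)}). \tag{22}$$
None is zero. All are negative exactly when $\iota(j)=j$, up to permutation within the block.

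Every orbit converges to a point of $\mathcal Z$. The stable manifolds of the points that are not sinks have measure zero. Hence the stated set is asymptotically stable and attracts almost every orbit of $w$. Corollary 2.2 proves the theorem when $\varepsilon\to0$.

For constant $\varepsilon$, we first show that $v_D(Q_*)=0$. Given any sign matrix $S'$, there is a sign matrix $S$ with $S'Q_*S=Q_*$. By (S1) and (S2), $v_D(Q_*)=S'v_D(Q_*)S$. Only the entries $(\iota(j),j)$ can therefore be nonzero, and these vanish by tangency.

It follows that $v_D/\varepsilon-w=O(\varepsilon\operatorname{dist}(\cdot,\mathcal Z))$. The gradient of $f$ on $\mathcal M$ also vanishes on $\mathcal Z$. For small $\varepsilon$, the bound on $\dot f$ therefore persists along $v_D/\varepsilon$, as do the signs of the real parts of the eigenvalues. The same argument now applies to $v_D$. ∎

## D Equilibria for White Stimuli (Proofs of Proposition 4.2 and Theorem 4.1)

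**Proposition 4.2(a).** Row $i$ of (7) reads
$$\dot Q_i=d_i\,Q_i(\Lambda-d_iJ). \tag{23}$$
The definition of $J$ gives $J+J^T=\mathbb E\xi^2$, which is positive definite by the argument in Appendix B.2. So $J$ is invertible, and $\det(\Lambda-dJ)$ has at most $n$ roots $d$. At an equilibrium, the rate of every active neuron is a root. Since $Q$ has rank $n$, exactly $n$ neurons are active.

Choose input coordinates in which their rows form the identity. Then $\Lambda=BJ$, so
$$B^{-1}\Lambda+\Lambda B^{-1}=\mathbb E\xi^2\succ0.$$
Testing this on eigenvectors of $\Lambda$ shows that $\Lambda\succ0$.

To first order, a silent row with rate $d$ evolves on its own, with matrix $d(I-dB^{-1})\Lambda$. This is similar to $d\,\Lambda^{1/2}(I-dB^{-1})\Lambda^{1/2}$. It has a positive eigenvalue whenever some active neuron has a rate larger than $d$.

**Proposition 4.2(b).** Use the $a_j$ as input coordinates. By (S1), we may take all signs in (11) positive. There $J=\frac{\gamma^2}2\operatorname{diag}(n+1+\kappa_j)$, and $\Lambda=BJ$ gives $v_D=0$. Equation (23) yields (12).

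The remaining directions lie in the invariant set $\mathcal F_{[n]}$. On this set the active rows form an orthogonal matrix $O$, whose rows are eigenvectors of $B$ with eigenvalues $d_j$. In that basis, (7) gives
$$(\dot OO^T)_{jk}=d_j\Lambda_{jk}-d_j^2J_{jk}.$$
The left side is skew-symmetric and $\Lambda$ is symmetric. Eliminating $\Lambda$ and writing $z=Ox$, we get, for $j\ne k$,
$$(\dot OO^T)_{jk}=\frac{d_jd_k}{d_j+d_k}\,(d_kJ_{kj}-d_jJ_{jk})=\gamma^2\,\frac{d_jd_k(d_k-d_j)}{d_j+d_k}\sum_l\frac{d_l\,\mathbb E[z_jz_kz_l^2]}{d_j+d_k+2d_l}.$$
By independence, $\mathbb E[z_jz_kz_l^2]=\sum_u\kappa_uO_{ju}O_{ku}O_{lu}^2$. For $O=I+\phi$, to first order, this equals $-\kappa_j\phi_{jk}$ when $l=j$, equals $\kappa_k\phi_{jk}$ when $l=k$, and vanishes otherwise. This gives (13). ∎

**Theorem 4.1.** Independent centered sources have sign-symmetric second and fourth moments, so $w$ has the form (8). The linearizations above are diagonal in the same coordinates as (22). Setting $d_i=1+\varepsilon\delta_i$ in (12) and (13) and comparing first-order terms gives
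$$\Gamma_j=\tfrac{\gamma^2}{2}(n+1+\kappa_j)>0,\qquad M_{jk}=\tfrac{\gamma^2}{8}(\kappa_j-\kappa_k),$$
for every $\gamma\in(0,1)$. (When $p=n$, $R=0$ and $\Gamma$ plays no role.) Since $M_{jk}>0$ for $j<k$, Theorem 2.6 gives (11). ∎
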